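# On the Exact Generalization Error of Randomly Initialized Networks in the Neural Tangent Kernel Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the leading term of the generalization error of a wide ReLU network trained from standard random initialization. Chen, Li and Lin proved an upper bound $O(n^{-\frac3{d+3}+\varepsilon})$ for input densities bounded above and below on a smooth domain. They also proved a lower bound $\Omega(n^{-\frac3{d+3}})$ for the uniform measure on the sphere and a stopping time fixed in advance. We show that for $d\ge3$, a sufficiently smooth target and *every* atomless, compactly supported input distribution,
$$n^{\frac3{d+3}}\inf_{t\ge0}\|f^{\rm NN}_t-f^*\|_{L^2}^2$$
converges in probability to an explicit constant. The constant is positive exactly when the distribution is not singular. For data on a manifold of dimension $k\ge3$, the same law holds with $k$ in place of $d$. On regular fractal sets of dimension $k>2$, the exact order is $n^{-\frac3{k+3}}$. For regular densities we also find the limit when $d=1,2$; when $d=1$ it is random. Since the infimum is taken along the realized trajectory, the lower bounds apply to all stopping rules.

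## 1 Introduction

Neural networks trained by gradient methods predict well on many high-dimensional problems, and a statistical explanation of this fact is still incomplete. The neural tangent kernel (NTK) theory [2] is one of the few settings in which the trained predictor can be analyzed. As the width grows, training reduces to the gradient flow of a fixed kernel. If the network is mirrored so that its initial output vanishes, early stopping then gives minimax rates [3].

Under standard initialization the flow starts from a Gaussian process, which training has to remove [4]. Chen, Li and Lin [1] showed that this process is rough enough to limit the learning rate. Their two main theorems, for smooth targets, are as follows.

- If the input density is bounded above and below on a smooth domain of $\mathbb R^d$, a suitable stopping time gives error $O(n^{-\frac3{d+3}+\varepsilon})$ for each $\varepsilon>0$.
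- For a bias-free network and the uniform measure on $\mathbb S^d$, the error averaged over the noise is $\Omega(n^{-\frac3{d+3}})$ at each deterministic time $t(n)\to\infty$.

The two bounds concern different models and differ by a factor $n^\varepsilon$. They leave open what a stopping rule can gain by looking at the data, and what happens when the data fill only a small part of $\mathbb R^d$. This leads to the question studied here:

*What is the smallest error that a randomly initialized wide network reaches at any time, and how does it depend on the input distribution?*

### 1.1 Our contribution

• *The exact error of the best stopping time.* Theorem 4.5, our main result, gives the limit of the rescaled learning curve, of its minimum over all times, and of the optimal time. It concerns the realized error, with no averaging over samples, noise or initialization. In dimension at least three it needs no density bounds and no boundary regularity. For regular densities it covers every dimension.

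• *A lower bound along the whole trajectory.* Theorem 4.4 holds simultaneously for all $t\ge0$, including the interpolation regime, and for every square-integrable target.

• *The dimension that governs the rate.* Theorems 4.3 and 4.4 remove the loss $n^\varepsilon$ and replace $d$ by the intrinsic dimension $k$, which need not be an integer.

### 1.2 Related works

The closest work is [1], whose network and infinite-width approximation we use. Li, Gan, Shi and Lin [5] express the noise-averaged error of kernel gradient flow through spectral sums, at deterministic times and under a condition on the eigenfunctions. Loss formulas for solvable data models appear in [7], lower bounds for overfitted kernel predictors in [11, 12], and bounds for ridge regression in terms of intrinsic dimension in [10].

Velikanov and Yarotsky [6] studied training on the population loss with a smooth density and a Gaussian target. By a localization argument they obtained the decay $t^{-3/(d+1)}$ and its coefficient. The form of our constant $\mathsf B_0$ is due to them. We prove the version needed here, for arbitrary measures, and find an extra boundary term when $d=1$. A related threshold for boundary conditions of one-dimensional kernels appears in [17].

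Several tools are borrowed. Piecewise polynomial approximation and the perturbation approach to Weyl laws go back to Birman and Solomyak [8]. See [9] for singular measures, including the result of Birman and Borzov that a singular part does not affect the Weyl term. Power series of the NTK were studied in [13, 14], and the method of trace moments is that of [15]. Monotonicity of the variance in the regularization parameter was used in [11]. Bounding the distance from a random vector to a subspace by Talagrand's inequality follows [16].

## 2 Preliminaries

### 2.1 Model and notations

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $y=f^*(x)+\epsilon$. The law $\mu$ of $x$ has no atoms and has compact support $\mathcal X\subset\mathbb R^d$, and $f^*\in L^2=L^2(\mu)$. The generalization error is $\mathcal E(f)=\|f-f^*\|^2$, where an unmarked norm of a function is its $L^2$ norm.

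**Assumption 1 (Noise).** For some $\sigma,\sigma_0>0$, we have $\mathbf E[\epsilon|x]=0$, $\mathbf E[\epsilon^2|x]=\sigma^2$ and $\mathbf E[e^{|\epsilon|/\sigma_0}|x]\le2$.

The next two assumptions bound the dimension of $\mu$ from above and below by a real number $k>0$.

**Assumption 2 (Covering).** For each $\delta\in(0,1]$, the set $\mathcal X$ is covered by at most $C\delta^{-k}$ balls of radius $\delta$.

**Assumption 3 (Spread).** Some nonzero measure $\mu'\le\mu$ satisfies $\mu'(B(x,\delta))\le C\delta^k$ for all $x$ and $\delta$.

**Definition 2.1.** We call $\mu$ *regular* if $\mathcal X$ is the closure of a connected open set with smooth boundary, on which $\mu$ has a density between two positive constants. The pair $(\mu,k)$ is *admissible* if Assumption 2 holds with $k>2$, or if $\mu$ is regular and $k=d$.

Regular measures satisfy Assumptions 2 and 3 with $k=d$. When $d\ge3$, every pair $(\mu,d)$ is admissible.

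**Notations.** We write $X=(x_i)_{i\le n}$, $Y=(y_i)_{i\le n}$ and $f(X)=(f(x_i))_{i\le n}$. The data distribution and the depth are fixed as $n\to\infty$. We set
$$t_n=n^{\frac{k+1}{k+3}},\qquad r_n=n^{-\frac3{k+3}}.$$

### 2.2 Reproducing kernel Hilbert space

Let $K$ be a continuous kernel on $\mathcal X$, with RKHS $\mathcal H$ and $K_x=K(x,\cdot)$. Its integral operator $T$ on $L^2$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_i$. For $s>0$, the space $[\mathcal H]^s$ consists of the functions $\sum_ic_i\lambda_i^{s/2}e_i$ with finite squared norm $\sum_ic_i^2$.

### 2.3 Kernel gradient flow

Put $\varphi_t(x)=(1-e^{-tx})/x$ and $H=K(X,X)/n$. The flow $\dot f_t=-\frac1nK(\cdot,X)(f_t(X)-Y)$ has the solution
$$f_t=f_0+A_t\big(Y-f_0(X)\big),\qquad A_t=\tfrac1nK(\cdot,X)\varphi_t(H).\tag{1}$$

## 3 Network and Neural Tangent Kernel

### 3.1 Network settings

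We use the network of [1], with $L\ge1$ hidden layers of widths $m_l\asymp m$:
$$\alpha^{(1)}=\sqrt{\tfrac2{m_1}}(W^{(0)}x+b^{(0)}),\qquad \alpha^{(l)}=\sqrt{\tfrac2{m_l}}W^{(l-1)}(\alpha^{(l-1)})_+,\qquad f=W^{(L)}(\alpha^{(L)})_+ .$$
All parameters start as independent standard normal variables, independent of the data. They follow the gradient flow of $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. The output at time $t$ is $f_t^{\rm NN}$.

### 3.2 Network at initialization

Let $\kappa_0(u)=1-\frac1\pi\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. With superscripts denoting iterates, define
$$K_0^{\rm RF}(u)=\kappa_1^{(L)}(u),\qquad K_0^{\rm NT}(u)=\sum_{r=0}^L\kappa_1^{(r)}(u)\prod_{s=r}^{L-1}\kappa_0\big(\kappa_1^{(s)}(u)\big).$$
Put $\rho(x)=\sqrt{1+|x|^2}$ and $\phi(x)=(x,1)/\rho(x)\in\mathbb S^d$. The random feature kernel and the NTK are
$$K^{\bullet}(x,x')=\rho(x)\rho(x')K_0^\bullet(\langle\phi(x),\phi(x')\rangle),\qquad\bullet\in\{{\rm RF},{\rm NT}\}.$$
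As $m\to\infty$, the initial output converges in law to the centered Gaussian process $f^{\rm GP}$ with covariance $K^{\rm RF}$ [1, Lemma 3.2].

### 3.3 The kernel regime

From now on $K=K^{\rm NT}$, and $f_t$ is the flow (1) with $f_0=f^{\rm GP}$. We apply the following result on a ball containing $\mathcal X$.

**Proposition 3.1** ([1, Proposition 3.3]). *The initializations can be coupled with $f^{\rm GP}$ so that, for each fixed sample with distinct inputs, $\sup_{t\ge0}\sup_{x\in\mathcal X}|f_t^{\rm NN}(x)-f_t(x)|\to0$ in probability as $m\to\infty$.*

Our inputs are almost surely distinct. Hence there is $m_0(n)$ such that, for $m\ge m_0(n)$, this supremum is at most $1/n$ with probability at least $1-1/n$. **All statements about $f_t^{\rm NN}$ assume $m\ge m_0(n)$.** Since $1/n=o(r_n^{1/2})$, it suffices to prove them for $f_t$.

## 4 Impact of Initialization

### 4.1 Impact of standard initialization on the generalization error

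The flow has to learn $g=f^*-f^{\rm GP}$. Up to times of order $t_n$, its error is a population bias plus a linear function of $\zeta=\frac1n\sum_i\epsilon_iK_{x_i}$.

**Proposition 4.1 (Uniform expansion).** *Let $(\mu,k)$ be admissible and $f^*\in[\mathcal H]^{3/(k+1)}$. Suppose $\mathbf E[\epsilon|x]=0$ and $\mathbf E[\epsilon^2|x]\le\sigma^2$. For each fixed $\tau>0$,*
$$\sup_{0\le t\le\tau t_n}\big\|f_t-f^*+e^{-tT}g-\varphi_t(T)\zeta\big\|^2=o_{\mathbf P}(r_n).$$

The proof is in Appendix D. It needs no bound on the eigenfunctions, because $t_n$ is smaller than $n$ by a power of $n$.

### 4.2 Smoothness of Gaussian process

We next describe how fast $e^{-tT}$ removes the initial function. Exact constants require some geometry.

**Assumption 4 (Manifold).** The set $\mathcal X$ lies in an embedded $k$-dimensional $C^1$ submanifold $\mathcal M\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. Either $k\ge3$, or $k=d\le2$ and $\mu$ is regular. If $d=1$, the density is continuous at the two endpoints.

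Let $\nu$ be the image of $\rho^2\mu$ under $\phi$. Write $\nu=q\,{\rm vol}+\nu_{\rm sing}$ for its Lebesgue decomposition with respect to $k$-dimensional volume on $\phi(\mathcal M)$. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, and put
$$\mathfrak a=\frac{L(L+1)}{2\pi},\qquad\Lambda=2\mathfrak a\,k!\,\omega_k\,q .$$
Define
$$\mathsf B_0=\frac{k\omega_k\,\Gamma(\frac3{k+1})}{(2\pi)^k(L+1)}\int_{q>0}\Lambda^{\frac{k-2}{k+1}}d{\rm vol},\qquad
\mathsf V=\frac{\omega_k\,\Gamma(\frac1{k+1})\,(2^{\frac1{k+1}}-1)}{(2\pi)^k}\int\Lambda^{\frac k{k+1}}d{\rm vol}.\tag{2}$$
For $k\ge2$ set $\mathsf B=\mathsf B_0$. For $k=d=1$, let $z_\pm$ be the endpoints of the arc $\phi(\mathcal X)$ and set
$$\mathsf B=\mathsf B_0+\frac14\sqrt{\frac{\mathfrak a}\pi}\sum_\pm\frac{Z_\pm^2}{\sqrt{q(z_\pm)}}.\tag{3}$$
Here $(Z_-,Z_+)$ is a nondegenerate centered Gaussian vector, linear in $f^{\rm GP}$, constructed in Lemma C.1.

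**Theorem 4.2 (Smoothness of Gaussian process).**

1. *If $(\mu,k)$ is admissible, then $\mathbf E\|e^{-tT}f^{\rm GP}\|^2\le C(1+t)^{-\frac3{k+1}}$.*
2. *If Assumption 3 also holds, then $\mathbf P(f^{\rm GP}\in[\mathcal H]^s)$ equals $1$ for $s<\frac3{k+1}$ and $0$ otherwise.*
3. *Under Assumption 4, as $t\to\infty$,*
$$t^{\frac3{k+1}}\|e^{-tT}f^{\rm GP}\|^2\xrightarrow{\mathbf P}\mathsf B,\qquad t^{-\frac k{k+1}}\operatorname{tr}\big[(I-e^{-tT})^2\big]\to\mathsf V.$$

The proof is in Appendix C. For regular $\mu$, part 2 is [1, Theorem 4.2].

### 4.3 Upper bound

**Theorem 4.3 (Generalization error upper bound).** *Under the conditions of Proposition 4.1, let $\|f^*\|_{[\mathcal H]^{3/(k+1)}}\le R$. For each $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,*
$$\mathcal E(f^{\rm NN}_{t_n})\le C\delta^{-1}(1+R^2+\sigma^2)\,n^{-\frac3{k+3}},$$
*where $C$ depends only on $\mu$, $k$ and $L$.*

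The proof is in Appendix D. For regular $\mu$, this removes the factor $n^\varepsilon$ from [1, Theorem 4.3] in every dimension. We do not revisit the second part of that theorem, where the target is rougher than the initial function.

### 4.4 Lower bound

**Theorem 4.4 (Generalization error lower bound).** *Let Assumptions 1–3 hold with any $k>0$. There is $c=c(\mu,k,L)>0$ such that, for every $f^*\in L^2$ and every fixed $\tau>0$, with probability tending to one,*
$$\inf_{t\le\tau t_n}\mathcal E(f_t^{\rm NN})\ge c\,\tau^{-\frac3{k+1}}r_n,\qquad\inf_{t\ge\tau t_n}\mathcal E(f_t^{\rm NN})\ge c\,\sigma^2\tau^{\frac k{k+1}}r_n.$$
*In particular, $\inf_{t\ge0}\mathcal E(f_t^{\rm NN})\ge c(\sigma^2/n)^{3/(k+3)}$ with probability tending to one.*

The proof is in Appendix E. The bound applies even to a stopping rule that knows $f^*$. Taking $\rho=1$ and $\phi={\rm id}$, the same proof covers the kernel flow of the bias-free network on $\mathbb S^d$ in [1, Theorem 4.4].

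### 4.5 Exact generalization error

**Theorem 4.5 (Main theorem).** *Let Assumptions 1 and 4 hold and let $f^*\in[\mathcal H]^{3/(k+1)}$. Then, uniformly for $\tau$ in compact subsets of $(0,\infty)$,*
$$n^{\frac3{k+3}}\,\mathcal E(f^{\rm NN}_{\tau t_n})\xrightarrow{\mathbf P}\mathsf B\,\tau^{-\frac3{k+1}}+\sigma^2\mathsf V\,\tau^{\frac k{k+1}}.\tag{4}$$
*Moreover,*
$$n^{\frac3{k+3}}\inf_{t\ge0}\mathcal E(f_t^{\rm NN})\xrightarrow{\mathbf P}(k+3)\Big(\frac{\mathsf B}k\Big)^{\frac k{k+3}}\Big(\frac{\sigma^2\mathsf V}3\Big)^{\frac3{k+3}}.\tag{5}$$
*The limit is positive if and only if $\mu$ is not singular with respect to volume on $\mathcal M$. In that case, any random time $\hat t$ that attains the infimum up to a factor $1+o_{\mathbf P}(1)$ satisfies*
$$\hat t/t_n\xrightarrow{\mathbf P}\big(3\mathsf B/(k\sigma^2\mathsf V)\big)^{\frac{k+1}{k+3}}.$$

The proof is in Appendix F.

## 5 Examples

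**Full-dimensional data.** Let $k=d$, and let $p$ be the density of the absolutely continuous part of $\mu$. Then (2) is evaluated with $q\circ\phi=p\rho^{d+3}$ and $d{\rm vol}=\rho^{-(d+1)}dx$. For $d\ge3$, the density may vanish, jump or be unbounded.

**Depth.** For $k\ge2$, formula (2) gives $\mathsf B^k\mathsf V^3\propto L^k$. The constant in (5) is therefore exactly proportional to $L^{k/(k+3)}$.

**Fractal data.** A product of five middle-thirds Cantor measures satisfies Assumptions 2 and 3 with $k=5\log2/\log3>2$. For the targets in Theorem 4.3, the best error has exact order $n^{-3/(k+3)}$ in any ambient dimension.

**Real data.** In [1], the estimated smoothness values $0.40$, $0.22$ and $0.09$ of three image datasets are compared with $3/(d+1)$, which is nearly zero. Theorem 4.2 suggests comparing them with $3/(k+1)$, which takes these values at about $k=6.5$, $13$ and $32$. Estimated intrinsic dimensions of image data are of this size [18]. This comparison is only suggestive, since our theorems are asymptotic.

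## 6 Discussion

In the kernel regime, standard initialization has an explicit cost that no stopping rule avoids. The exponent of this cost depends on the intrinsic dimension of the data, and its constant depends on the depth and on two integrals of the density.

Three limitations remain. The required width is not quantified, because we rely on Proposition 3.1. Dimension and depth are fixed. For $k\le2$, the lower bound is general, but the upper bound and the exact limit are proved only for regular measures.

## References

[1] G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. NeurIPS 2024; arXiv:2410.05626.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[3] Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. JMLR, 2024.

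[4] Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. MSML 2020.

[5] Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

[6] M. Velikanov, D. Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507.

[7] M. Velikanov, M. Panov, D. Yarotsky. Generalization error of spectral algorithms. arXiv:2403.11696.

[8] M. Birman, M. Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. Izv. Akad. Nauk SSSR, 1970.

[9] G. Rozenblum, G. Tashchiyan. Eigenvalues of the Birman–Schwinger operator for singular measures: the noncritical case. arXiv:2107.04682.

[10] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[11] Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. Biometrika, 2024.

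[12] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS 2023.

[13] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR 2021.

[14] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR 2023.

[15] M. Kac, W. Murdock, G. Szegő. On the eigenvalues of certain Hermitian forms. J. Rational Mech. Anal., 1953.

[16] T. Tao, V. Vu. On random ±1 matrices: singularity and determinant. Random Structures & Algorithms, 2006.

[17] T. Karvonen, G. Santin, T. Wenzel. Piecewise linear interpolation via kernels. arXiv:2603.01555.

[18] P. Pope, C. Zhu, A. Abdelkader, M. Goldblum, T. Goldstein. The intrinsic dimension of images and its impact on learning. ICLR 2021.

[19] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

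[20] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[21] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS 2019.

[22] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR 2021.

[23] I. Šneĭberg. Spectral properties of linear operators in interpolation families of Banach spaces. Mat. Issled., 1974.

[24] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. JMLR, 2020.

[25] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

## A Further notations

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. The Euclidean norm of a vector and the total mass of a measure are written $|\cdot|$. Let $\Sigma$ be the integral operator of $K^{\rm RF}$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The remaining results quoted from the literature are collected in Appendix G.

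The map $f\mapsto\rho\cdot(f\circ\phi)$ is unitary from $L^2(\nu)$ to $L^2(\mu)$. In Appendices B and C we use it to work on the sphere. There $T$ and $\Sigma$ have kernels $K_0^{\rm NT}(u)$ and $K_0^{\rm RF}(u)$, with $u=\langle z,z'\rangle$. Assumptions 2 and 3 pass to $\nu$ because $\phi$ is bi-Lipschitz on $\mathcal X$. We write $U_j$ for the integral operator with kernel $u^j$.

## B Basic properties of NTK and RFK

**Lemma B.1.** *We have $K_0^{\rm NT}(u)=\sum_ja_ju^j$ and $K_0^{\rm RF}(u)=\sum_jb_ju^j$, with $0\le(j+1)b_j\le a_j$. With $\mathfrak b=L/\pi$, as $J\to\infty$,*
$$\sum_{j>J}a_j\sim\mathfrak a\sqrt{\tfrac2{\pi J}},\qquad\sum_{j>J}jb_j\sim\mathfrak b\sqrt{\tfrac2{\pi J}},\qquad\sum_{j>J}b_j\asymp J^{-3/2}.$$

*Proof.* The Taylor coefficients of $\kappa_0$ and of $\kappa_1$ are nonnegative and sum to one, and $\kappa_1'=\kappa_0$. The terms $r=0$ and $r=L$ of $K_0^{\rm NT}$ are $u(K_0^{\rm RF})'(u)$ and $K_0^{\rm RF}(u)$. This proves the coefficient inequality.

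As $u\uparrow1$, we have $1-\kappa_1^{(s)}(u)\sim1-u$ and $1-\kappa_0(u)\sim\sqrt{2(1-u)}/\pi$. Counting the factors $\kappa_0$ gives
$$\sum_ja_j(1-u^j)\sim\mathfrak a\sqrt{2(1-u)},\qquad\sum_jjb_j(1-u^j)\sim\mathfrak b\sqrt{2(1-u)}.$$
After division by $1-u$, the left sides are the generating functions of the tails. Lemma G.1 gives the first two asymptotics. The third follows from the second by summing over dyadic blocks. ∎

**Lemma B.2.** *Let a finite measure $\nu_1$ be carried by $N$ geodesic balls of radius $\delta\le1$, and let $r\ge1$ be an integer. There is an orthogonal projection $P$ on $L^2(\nu_1)$, of rank at most $C_{r,d}N$, such that*
$$\operatorname{tr}((I-P)U_j)\le|\nu_1|\min(1,j\delta^2)^r\quad\text{for all }j.$$
*Consequently $\operatorname{tr}((I-P)T)\le C|\nu_1|\delta$, and $\operatorname{tr}((I-P)\Sigma)\le C|\nu_1|\delta^3$ if $r\ge2$. All operators here act on $L^2(\nu_1)$.*

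*Proof.* Make the balls disjoint. Let $P$ project onto functions that, on each piece, are polynomials of degree below $r$ in normal coordinates at the center. Since $u^j=\langle z^{\otimes j},z'^{\otimes j}\rangle$, the trace is at most $\int|z^{\otimes j}-p(z)|^2d\nu_1$ for any tensor-valued piecewise polynomial $p$ of this kind.

Along a unit-speed great circle $z(\theta)$,
$$\langle z(\theta)^{\otimes j},z(\theta')^{\otimes j}\rangle=\cos^j(\theta-\theta')=\mathbf Ee^{i(\theta-\theta')s_j},$$
where $s_j$ is a sum of $j$ independent signs. Therefore
$$|\partial_\theta^rz(\theta)^{\otimes j}|^2=\mathbf Es_j^{2r}\le(2r-1)!!\,j^r\le(r!)^2j^r.\tag{6}$$
Take $p$ to be either zero or the Taylor polynomial. The last two bounds follow by summing over $j$ with Lemma B.1. ∎

**Lemma B.3.** *Under Assumption 2, $\lambda_i\le Ci^{-(k+1)/k}$ and $\gamma_i\le Ci^{-(k+3)/k}$. If Assumption 3 also holds, both bounds can be reversed up to constants.*

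*Proof.* Lemma B.2 gives $\sum_{i>N}\lambda_i\le CN^{-1/k}$, which implies the upper bound.

Let $\nu'\le\nu$ come from Assumption 3, and let $T'=\sum_{j>J}a_jU_j$ on $L^2(\nu')$. Decreasing the measure and dropping positive semidefinite terms both decrease eigenvalues. We have
$$|u|^J\le e^{-J|z-z'|^2/2}+e^{-J|z+z'|^2/2},$$
so Schur's test gives $\|T'\|\le CJ^{-k/2}\operatorname{tr}T'$. Taking $J$ to be a large multiple of $N^{2/k}$ yields
$$\sum_{i>N}\lambda_i\ge\operatorname{tr}T'-N\|T'\|\ge\tfrac12\operatorname{tr}T'\ge cN^{-1/k}.$$
For a large fixed integer $M$, it follows that $MN\lambda_N\ge cN^{-1/k}-C(MN)^{-1/k}\ge\frac c2N^{-1/k}$. The proof for $\Sigma$ is the same, with $b_j$ and $N^{-3/k}$. ∎

In particular, Assumption 2 gives
$$\sum_i\min(1,t\lambda_i)\le Ct^{k/(k+1)}\qquad(t\ge1).\tag{7}$$

## C Proof of Theorem 4.2

Throughout this appendix $t=h^{-(k+1)}$ and $h\to0$. Realize
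$$f^{\rm GP}=\sum_jf^{(j)},\qquad f^{(j)}(z)=\sqrt{b_j}\langle W_j,z^{\otimes j}\rangle,$$
with independent standard Gaussian tensors $W_j$. The subscripts $\le\eta$ and $>\eta$ restrict a series to $jh^2\le\eta$ and $jh^2>\eta$. For example, $f_{>\eta}$ has covariance $\Sigma_{>\eta}=\sum_{jh^2>\eta}b_jU_j$.

### C.1 Low frequencies

**Lemma C.1.** *Let $(\mu,k)$ be admissible. There are $c>0$ and a random function $w$ with $\mathbf E\|e^{-tT}w\|^2\le Ch^3$ such that, for all $\eta\in(0,1]$,*
$$\limsup_{h\to0}h^{-3}\,\mathbf E\|e^{-tT}(f_{\le\eta}-w)\|^2\le C\eta^c.$$
*If $k\ge2$, then $w=0$. If $k=d=1$, then $w=\sum_\pm Z_\pm K_{z_\pm}$ for a nondegenerate centered Gaussian vector $(Z_-,Z_+)$.*

*Proof.* **Case $k>2$.** Assume $h^2\le\eta$. For dyadic $J\le2\eta h^{-2}$, let $\Sigma_J=\sum_{J\le j+1<2J}b_jU_j$. Lemma B.1 gives $\Sigma_J\preceq T/J$. Thus the $i$th eigenvalue of $e^{-tT}\Sigma_Je^{-tT}$ is at most $1/(tJ)$. It is also at most the $i$th eigenvalue of $\Sigma_J$. By Lemma B.2,
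$$\operatorname{tr}(e^{-2tT}\Sigma_J)\le C\frac{\delta^{-k}}{tJ}+CJ^{-3/2}(J\delta^2)^r.$$
Put $v=h\sqrt J\le\sqrt2$, $\beta=\frac{k-2}{2k}$ and $\delta=J^{-1/2}v^\beta\le1$. The right side becomes $Ch^3(v^{(k-2)/2}+v^{2r\beta-3})$. Choose $r$ with $2r\beta-3\ge(k-2)/2$. Summing over $J$ gives $Ch^3\eta^{(k-2)/4}$.

**Preparation for regular $\mu$.** Let $\Omega$ be the interior of $\phi(\mathcal X)$. Its closure lies in an open hemisphere, so Sobolev functions on $\Omega$ extend to even functions on the sphere. Lemma G.2 therefore gives, with equivalent norms,
$$\mathcal H=H^{\frac{d+1}2}(\Omega),\qquad\mathcal H^{\rm RF}=H^{\frac{d+3}2}(\Omega),$$
where $\mathcal H^{\rm RF}$ is the RKHS of the random feature kernel. It also shows that $T:L^2\to H^{d+1}(\Omega)$ is bounded. Derivatives along geodesics control the gradient and the Hessian. Hence (6) and interpolation give
$$\mathbf E\|f^{(j)}\|_{H^s(\Omega)}^2\le Cb_j(1+j)^s,\qquad0\le s\le2.\tag{8}$$

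**Case $k=d=2$.** Consider the complex interpolation scales $\mathcal U_\theta=(H^{3(1-\theta)}(\Omega))^*$ and $\mathcal V_\theta=H^{3\theta}(\Omega)$, with duality given by $L^2(\nu)$. The operator $T:\mathcal U_\theta\to\mathcal V_\theta$ is bounded at $\theta=1$, and by symmetry at $\theta=0$. At $\theta=\frac12$ it is the Riesz isomorphism $\mathcal H^*\to\mathcal H$. By Lemma G.3, it is an isomorphism for some $\theta\in(\frac12,\frac23)$.

The map $e^{-tT}T$ into $L^2$ has norm at most $C$ on $\mathcal U_0$ and at most $C/t$ on $\mathcal U_1$. Its norm on $\mathcal U_\theta$ is thus at most $Ct^{-\theta}$. With $s=3\theta>\frac32$, we obtain $\|e^{-tT}f\|\le Ch^s\|f\|_{H^s}$. Now (8) gives
$$\mathbf E\|e^{-tT}f_{\le\eta}\|^2\le Ch^{2s}\sum_{jh^2\le\eta}b_j(1+j)^s\le Ch^3\eta^{s-3/2}.$$

**Case $k=d=1$.** Parametrize $\Omega$ by arc length, and put $\mathsf K(\theta)=K_0^{\rm NT}(\cos\theta)$ for $\theta\in[0,\pi]$. The function $\kappa_1(\cos\theta)=1-\theta^2/2+O(\theta^3)$ is analytic and lies in $[0,1)$ for $\theta>0$. So $\vartheta(\theta)=\arccos\kappa_1(\cos\theta)$ is smooth on $[0,\pi]$. It follows that
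$$\mathsf K=\sum_{r=0}^L\cos\vartheta^{(r)}\prod_{s=r}^{L-1}\big(1-\vartheta^{(s)}/\pi\big)$$
is smooth there, with $\mathsf K'(0)=-\mathfrak a$.

Consider the map from $L^2(\Omega)\times\mathbb R^2$ to $H^2(\Omega)$ given by
$$(\psi,c_-,c_+)\mapsto f=\int_\Omega\mathsf K(|\cdot-\theta|)\psi(\theta)\,d\theta+\sum_\pm c_\pm K_{z_\pm}.$$
Composed with the isomorphism $f\mapsto(f'',f(z_-),f(z_+))$, it equals $-2\mathfrak aI$ plus a compact operator. It is injective: if $f=0$, the measure $\psi\,d\theta+\sum c_\pm\delta_{z_\pm}$ annihilates $\mathcal H=H^1(\Omega)$ and so vanishes. By the Fredholm alternative it is invertible. Since $q$ is bounded above and below, each $f\in H^2(\Omega)$ can be written as
$$f=T\psi_f+\sum_\pm\ell_\pm(f)K_{z_\pm},\qquad\|\psi_f\|\le C\|f\|_{H^2},$$
where $\ell_\pm$ are bounded, linearly independent functionals.

Define $Z_\pm=\sum_j\ell_\pm(f^{(j)})$. These series converge in mean square, because $\ell_\pm$ are bounded on $\mathcal H^{\rm RF}=H^2(\Omega)$. Their covariance is the Gram matrix of $\ell_\pm$ in $(\mathcal H^{\rm RF})^*$, which is nonsingular.

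The inequality $\|f\|_\infty^2\le C\|f\|\,\|f\|_{H^1}$ gives
$$\|e^{-tT}K_z\|^2=\sup_{\|\psi\|=1}|(Te^{-tT}\psi)(z)|^2\le Ct^{-1}t^{-1/2}=Ch^3.\tag{9}$$
This proves the bound on $w$. Finally,
$$f_{\le\eta}-w=T\psi_{f_{\le\eta}}+\sum_\pm\big(\ell_\pm(f_{\le\eta})-Z_\pm\big)K_{z_\pm}.$$
After applying $e^{-tT}$, the first term has mean square at most $Ct^{-2}\mathbf E\|f_{\le\eta}\|_{H^2}^2\le Ch^3\eta^{1/2}$, by (8). The second has mean square $o(h^3)$, by (9). ∎

### C.2 High frequencies

For $\eta\ge0$ and $\xi\in\mathbb R^k$, define
$$\hat a_\eta(\xi)=\mathfrak a(2\pi)^{\frac{k-1}2}\int_\eta^\infty s^{-\frac{k+3}2}e^{-\frac{|\xi|^2}{2s}}ds,\qquad
\hat b_\eta(\xi)=\mathfrak b(2\pi)^{\frac{k-1}2}\int_\eta^\infty s^{-\frac{k+5}2}e^{-\frac{|\xi|^2}{2s}}ds.$$
We abbreviate $(2\pi)^{-k}\int_{\phi(\mathcal M)}\int_{\mathbb R^k}(\cdot)\,d\xi\,d{\rm vol}$ to $\iint$.

**Lemma C.2.** *Under Assumption 4, for each $\eta>0$,*
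$$h^{-3}\operatorname{tr}(e^{-2tT}\Sigma_{>\eta})\to\mathsf B_\eta:=\iint e^{-2q\hat a_0}q\hat b_\eta,\qquad h^k\operatorname{tr}\big[(I-e^{-tT})^2\big]\to\mathsf V.\tag{10}$$
*Moreover, $\mathsf B_\eta\uparrow\mathsf B_0$ as $\eta\downarrow0$.*

*Proof.* **Step 1: a truncated problem.** Fix $M<\infty$ and $0<\eta'<\eta$. Put $q_M=q\mathbf 1_{q\le M}$ and $\nu_M=q_M{\rm vol}$. On $L^2(\nu_M)$ consider
$$A=tT_{>\eta'},\qquad B=h^{-(k+3)}\Sigma_{>\eta}.$$
On a compact subset of the open hemisphere, $|u|\le e^{-c|z-z'|^2}$. By Lemma B.1, both kernels are therefore bounded by $Ch^{-k}e^{-c|z-z'|^2/h^2}$, with constants depending on $\eta'$. Also $\nu_M(B(z,\delta))\le CM\delta^k$. Hence $\|A\|$, $h^k\operatorname{tr}A$ and $h^k\operatorname{tr}B$ stay bounded.

By Lemma B.1, the measures $h^{-1}\sum_{jh^2>\eta'}a_j\delta_{jh^2}$ converge weakly to $\mathfrak a(2\pi)^{-1/2}s^{-3/2}\mathbf 1_{s>\eta'}ds$. So if $|z-z'|/h\to|v|$, then
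$$h^kA(z,z')\to\mathfrak a(2\pi)^{-1/2}\int_{\eta'}^\infty e^{-s|v|^2/2}s^{-3/2}ds.$$
The Fourier transform of this function of $v\in\mathbb R^k$ is $\hat a_{\eta'}$. In the same way, the limit of $h^kB(z,z')$ has Fourier transform $\hat b_\eta$.

Write $h^k\operatorname{tr}(A^rB)$ as an integral of kernels over $z_0,\dots,z_r$. Fix a Lebesgue point $z_0$ of $q_M$. Represent the manifold near $z_0$ as a graph over its tangent space, and let $z_i$ lie over $hv_i$. By the Gaussian bound, $h^k$ times the integral over $z_1,\dots,z_r$ is bounded uniformly in $z_0$ and $h$, and its tails in $v_i$ are uniformly small. It converges to $q_M(z_0)^r$ times the convolution of the limit kernels at zero. Dominated convergence and Fourier inversion give
$$h^k\operatorname{tr}(F(A)B)\to\iint F(q_M\hat a_{\eta'})\,q_M\hat b_\eta\tag{11}$$
for $F(x)=x^r$. Polynomial approximation extends this to all continuous $F$. The same argument applies with $(A,\hat a_{\eta'})$ in place of $(B,\hat b_\eta)$.

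**Step 2: a stability estimate.** Let $\Phi(z)=(\sqrt{a_j}z^{\otimes j})_j$, an element of $\bigoplus_j(\mathbb R^{d+1})^{\otimes j}$. Let $S_\nu v=\langle v,\Phi(\cdot)\rangle\in L^2(\nu)$. Then $T=S_\nu S_\nu^*$, and $G_\nu=S_\nu^*S_\nu$ is additive in $\nu$.

Let $D$ multiply the $j$th summand by $h^{-2}(b_j/a_j)\mathbf 1_{jh^2>\eta}$, with $0/0=0$. Then $\|D\|\le1/\eta$. The two quantities in (10) equal
$$h^k\operatorname{tr}(DF_1(tG_\nu))\quad\text{and}\quad h^k\operatorname{tr}F_2(tG_\nu),\qquad F_1(x)=xe^{-2x},\quad F_2(x)=(1-e^{-x})^2.$$
Step 1 gives their limits when $G_\nu$ is replaced by $\Pi G_{\nu_M}\Pi$, where $\Pi$ projects onto the summands with $jh^2>\eta'$.

Define the subadditive quantity
$$\mathcal N(E)=\inf\{\operatorname{rank}E_1+\|E_2\|_1:E=E_1+E_2\}.$$
For positive semidefinite trace-class operators $E,E'$, we claim that
$$\|F_i(E)-F_i(E')\|_1\le C\mathcal N(E-E').\tag{12}$$
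Let $z$ lie on the boundary of the half-strip $\{\Re z\ge-1,\ |\Im z|\le1\}$, and let $E-E'=E_1+E_2$. The difference $(z-E)^{-1}-(z-E')^{-1}$ has norm at most $2$. By the resolvent identity, it is the sum of an operator of rank at most $\operatorname{rank}E_1$ and one of trace norm at most $\|E_2\|_1$. So its trace norm is at most $2\operatorname{rank}E_1+\|E_2\|_1$. Cauchy's formula for the exponentially decaying functions $F_1$ and $F_2-1$ proves (12).

**Step 3: removing the truncations.** For any measure $\nu_1$ as in Lemma B.2, split $G_{\nu_1}=S_{\nu_1}^*PS_{\nu_1}+S_{\nu_1}^*(I-P)S_{\nu_1}$ with $r=1$. This gives
$$h^k\mathcal N(tG_{\nu_1})\le Ch^kN+C|\nu_1|\delta/h.$$
Given $\varepsilon\in(0,1)$ and large $M$, inner regularity lets us write $\nu-\nu_M=\nu_1+\nu_2$, where $|\nu_1|\le\varepsilon^2$ and $\nu_2$ is carried by a compact set of zero volume. That set has covering number $o(\delta^{-k})$, since the volume of its $\delta$-neighborhood tends to zero. Use $\delta=h/\varepsilon$ for $\nu_1$ and $\delta=\varepsilon h$ for $\nu_2$. We obtain
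$$\limsup_{h\to0}h^k\mathcal N(tG_\nu-tG_{\nu_M})\le C\varepsilon.\tag{13}$$

Next take $P$ for $\nu_M$ with $\delta=h/\varepsilon$ and $r=1$, and put $S'=(I-P)S_{\nu_M}$. Lemmas B.1 and B.2 give
$$\|S'\|_2^2\le Ch/\varepsilon,\qquad\|S'(I-\Pi)\|_2^2\le C\delta^2\sum_{jh^2\le\eta'}ja_j\le Ch\varepsilon^{-2}\eta'^{1/2}.$$
Up to an operator of rank at most $2\operatorname{rank}P$, the difference $G_{\nu_M}-\Pi G_{\nu_M}\Pi$ equals $S'^*S'-\Pi S'^*S'\Pi$. The latter has trace norm at most $2\|S'\|_2\|S'(I-\Pi)\|_2$. Therefore
$$h^k\mathcal N(tG_{\nu_M}-t\Pi G_{\nu_M}\Pi)\le C\varepsilon^k+C\varepsilon^{-3/2}\eta'^{1/4}.\tag{14}$$

Combine (11)–(14). Let $h\to0$, then $\eta'\to0$ and $M\to\infty$, and finally $\varepsilon\to0$. The first limit integral tends to $\mathsf B_\eta$, because its integrand is dominated by the integrable function $q\hat b_\eta$. The second increases to $\iint(1-e^{-q\hat a_0})^2$.

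**Step 4: the constants.** Since $2^k\pi^{(k-1)/2}\Gamma(\frac{k+1}2)=k!\,\omega_k$ and $\mathfrak b=2\mathfrak a/(L+1)$,
$$2q\hat a_0=\Lambda|\xi|^{-(k+1)},\qquad q\hat b_0=\tfrac{k+1}{L+1}\Lambda|\xi|^{-(k+3)}.$$
For $\Lambda>0$, we have
$$\int_0^\infty e^{-\Lambda r^{-(k+1)}}r^{-4}dr=\frac{\Gamma(\frac3{k+1})}{k+1}\Lambda^{-\frac3{k+1}}.$$
With $\beta=k/(k+1)$, integration over level sets gives
$$\int_{\mathbb R^k}F_2(q\hat a_0)\,d\xi=\omega_k(\Lambda/2)^\beta\int_0^\infty F_2'(x)x^{-\beta}dx=\omega_k\Lambda^\beta\,\Gamma(1-\beta)(2^{1-\beta}-1).$$
Polar coordinates and monotone convergence in $\eta$ now give (2). These integrals are finite by Hölder's inequality when $k\ge2$, and by regularity when $k=1$. ∎

### C.3 The boundary term

**Lemma C.3.** *Let Assumption 4 hold with $k=d=1$. For deterministic $w=\sum_\pm c_\pm K_{z_\pm}$,*
$$t^{3/2}\|e^{-tT}w\|^2\to\tfrac14\sqrt{\mathfrak a/\pi}\,\sum_\pm c_\pm^2\,q(z_\pm)^{-1/2}.$$

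*Proof.* The kernel $\mathfrak ae^{-|\theta-\theta'|}$ reproduces $H^1(\Omega)$ with the squared norm
$$\|f\|_0^2=\frac1{2\mathfrak a}\Big(\int_\Omega(f'^2+f^2)+f(z_-)^2+f(z_+)^2\Big).$$
Since $\mathsf K'(0)=-\mathfrak a$, the function $\mathsf K(|\theta|)-\mathfrak ae^{-|\theta|}$ is $C^2$. The difference of the two kernels therefore lies in $H^1\otimes H^1$ and represents a Hilbert–Schmidt operator $E$. As $\mathcal H=H^1(\Omega)$, the operator $I+E$ is invertible and $\|f\|_{\mathcal H}^2=\langle f,(I+E)^{-1}f\rangle_0$.

Thus $\|f\|_{\mathcal H}^2-\frac1{2\mathfrak a}\int f'^2$ is a compact quadratic form on $H^1$. For each $\varepsilon>0$, its modulus is at most $\varepsilon\int f'^2+C_\varepsilon\int f^2$. Uniformly in $f$, as $\lambda\to0$,
$$\|f\|^2+\lambda\|f\|_{\mathcal H}^2=(1+o(1))\int_\Omega\Big(qf^2+\frac\lambda{2\mathfrak a}f'^2\Big).$$
For prescribed endpoint values, the minimum of this integral is $(1+o(1))\sum_\pm\sqrt{\lambda q(z_\pm)/(2\mathfrak a)}\,f(z_\pm)^2$. For the upper bound, use exponentials decaying from the endpoints at rates $\sqrt{2\mathfrak aq(z_\pm)/\lambda}$. For the lower bound, take a cutoff $\chi$ equal to one at $z_\pm$ and supported close to it. Then combine $f(z_\pm)^2\le2\int\chi|ff'|+C_\chi\int f^2$ with the arithmetic–geometric mean inequality.

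Put $w_i=\langle w,\sqrt{\lambda_i}e_i\rangle_{\mathcal H}$ and $D=\sqrt{2\mathfrak a}\sum_\pm c_\pm^2q(z_\pm)^{-1/2}$. It follows that
$$\sum_i\frac{w_i^2}{\lambda_i+\lambda}=\sup_f\frac{\big(\sum_\pm c_\pm f(z_\pm)\big)^2}{\|f\|^2+\lambda\|f\|_{\mathcal H}^2}\sim D\lambda^{-1/2}.$$
The left side is the Laplace transform of the decreasing convex function $\Theta(s)=\sum_iw_i^2e^{-s\lambda_i}$. By Lemma G.1,
$$\|e^{-tT}w\|^2=-\Theta'(2t)\sim\frac D{2\sqrt\pi}(2t)^{-3/2}.\qquad∎$$

### C.4 Proof of the theorem

**Part 1.** Apply Lemma C.1 with $\eta=1$, together with $\mathbf E\|f_{>1}\|^2\le Ch^3$. For bounded $t$, use $\mathbf E\|f^{\rm GP}\|^2<\infty$.

**Part 2.** Let $N=\#\{i:\lambda_i>1/t\}$. For $t\ge1$, Lemma B.3 gives
$$\operatorname{tr}(e^{-2tT}\Sigma)\ge e^{-2}\sum_{i>N}\gamma_i\ge ct^{-3/(k+1)}.$$
We have $\|f\|_{[\mathcal H]^s}^2=\frac{2^s}{\Gamma(s)}\int_0^\infty t^{s-1}\|e^{-tT}f\|^2dt$. So the squared norm of $f^{\rm GP}$ has finite mean exactly when $s<3/(k+1)$. A sum $Q$ of squares of centered, jointly Gaussian variables satisfies $\mathbf Ee^{-Q}\le(1+2\mathbf EQ)^{-1/2}$. Hence it is almost surely infinite when its mean is infinite.

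**Part 3.** The trace limit is in Lemma C.2. Since $\Sigma_{>\eta}\preceq(h^2/\eta)T$, the covariance of $h^{-3/2}e^{-tT}f_{>\eta}$ has operator norm at most $h^k/\eta$. Its trace tends to $\mathsf B_\eta$. The squared norm of this Gaussian vector therefore tends to $\mathsf B_\eta$ in probability. When $k=1$, its inner products with $h^{-3/2}e^{-tT}K_{z_\pm}$ tend to zero in probability, by (9). With Lemma C.3, in all cases
$$h^{-3}\|e^{-tT}(f_{>\eta}+w)\|^2\xrightarrow{\mathbf P}\mathsf B_\eta+(\mathsf B-\mathsf B_0).$$
Let $\eta\to0$ and use Lemma C.1. ∎

## D Proof of Proposition 4.1 and Theorem 4.3

We return to $\mathcal X$. Let $S:\mathcal H\to L^2$ be the inclusion, and put $G=S^*S$ and $G_X=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. Fix $\tau>0$ and set
$$\bar t=\tau t_n,\qquad\lambda=1/\bar t,\qquad\Delta=(G+\lambda)^{-1/2}(G_X-G)(G+\lambda)^{-1/2}.$$
Apply Lemma G.4 to $v\otimes v$, where $v=(G+\lambda)^{-1/2}K_x$. We may take $B=C\bar t$ and $V=C\bar t\,G(G+\lambda)^{-1}$. This gives
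$$\|\Delta\|=O_{\mathbf P}\big(\sqrt{\bar t\log n/n}\big)=O_{\mathbf P}\big(n^{-\frac1{k+3}}\sqrt{\log n}\big).\tag{15}$$
So with probability tending to one,
$$\tfrac12(G+\lambda)\preceq G_X+\lambda\preceq\tfrac32(G+\lambda).\tag{16}$$
Only the boundedness of $K$ was used here.

*Proof of Proposition 4.1.* On the event (16), for $0\le s\le\bar t$,
$$\|Se^{-sG_X}\|\le C(1+s)^{-1/2},\qquad\|Se^{-sG_X}(G+\lambda)^{1/2}\|\le C(1+s)^{-1}.$$
Define the following elements of $\mathcal H$:
$$v_t=\varphi_t(G)S^*g,\qquad\zeta_t=\varphi_t(G)\zeta,\qquad u_t=f_t-f^{\rm GP}-v_t-\zeta_t.$$
Since $g-Sv_t=e^{-tT}g$, the function to be bounded is $Su_t$. We have $u_0=0$ and
$$\dot u_t=-G_Xu_t+\chi_t-(G_X-G)\zeta_t,\qquad\chi_t=\frac1n\sum_i(g-v_t)(x_i)K_{x_i}-S^*(g-Sv_t).$$
Duhamel's formula, the Cauchy–Schwarz inequality and the monotonicity of $\varphi_t$ in $t$ give
$$\sup_{t\le\bar t}\|Su_t\|^2\le C\log n\int_0^{\bar t}\|\chi_s\|_{\mathcal H}^2ds+C\log^2n\,\|\Delta\|^2\,\|(G+\lambda)^{1/2}\zeta_{\bar t}\|_{\mathcal H}^2.\tag{17}$$

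Given $f^{\rm GP}$, the element $\chi_s$ is an average of independent centered terms. Theorem 4.2 and the condition on $f^*$ yield
$$\mathbf E\|\chi_s\|_{\mathcal H}^2\le Cn^{-1}\mathbf E\|e^{-sT}g\|^2\le Cn^{-1}(1+s)^{-3/(k+1)}.$$
So the first term of (17) has mean at most $Cn^{-1}(t_nr_n+\log n)\log n=o(r_n)$.

Also $\mathbf E[\zeta\otimes\zeta]\preceq\sigma^2G/n$. By (7),
$$\mathbf E\|(G+\lambda)^{1/2}\zeta_{\bar t}\|_{\mathcal H}^2\le\frac{2\sigma^2}n\sum_i\min(1,\bar t\lambda_i)\le C_\tau\sigma^2r_n.\tag{18}$$
By (15), the second term of (17) is $o_{\mathbf P}(r_n)$. ∎

*Proof of Theorem 4.3.* At $t=t_n$, Theorem 4.2 gives $\mathbf E\|e^{-tT}g\|^2\le C(1+R^2)r_n$, and (18) gives $\mathbf E\|\varphi_t(T)\zeta\|^2\le C\sigma^2r_n$. Apply Markov's inequality and Proposition 4.1. ∎

## E Proof of Theorem 4.4

Keep $\bar t$ and $\lambda$ as above, and work on the event (16), which depends only on $X$. Viewing $A_t$ from (1) as a map $\mathbb R^n\to L^2$, we have
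$$nA_tA_t^*=SG_X\varphi_t(G_X)^2S^*.\tag{19}$$
The initial residual $y_0=Y-f^{\rm GP}(X)=g(X)+\epsilon$ satisfies $|y_0|=O_{\mathbf P}(\sqrt n)$. In this appendix $\epsilon$ denotes the vector of noises.

### E.1 Early times

For $t\le\bar t$, we have $x\varphi_t(x)^2\le2/(x+\lambda)$. By (7), (16) and (19),
$$n\|A_t\|_2^2\le4\operatorname{tr}(G(G+\lambda)^{-1})\le C_1\bar t^{\,k/(k+1)},$$
where $C_1$ does not depend on $\tau$. Put $N=\lceil32C_1\bar t^{\,k/(k+1)}\rceil$.

Let $\psi_1,\dots,\psi_N$ be the leading eigenfunctions of $\Sigma$. Let $\Psi:\mathbb R^N\to L^2$ be the associated isometry, and put $\Psi_X=(\psi_l(x_i))_{i,l}$. Mercer's theorem and Lemma B.3 give $\sum_{l\le N}\psi_l(x)^2\le C/\gamma_N\le C_\tau n$. Thus $\|\Psi_X\|_2^2/n$ has mean $N$ and variance at most $C_\tau N$. With probability tending to one it is at most $2N$, and then
$$\|A_t\Psi_X\|_1\le\|A_t\|_2\|\Psi_X\|_2\le N/4\qquad\text{for all }t\le\bar t.$$
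At most $N/2$ singular values of $A_t\Psi_X$ exceed $1/2$. Hence at least $N/2$ singular values of $\Psi-A_t\Psi_X$ are at least $1/2$.

By Mercer's theorem, we may realize $f^{\rm GP}=\sqrt{\gamma_N}\Psi\Xi+\tilde f$, where $\Xi$ is standard Gaussian in $\mathbb R^N$ and independent of $\tilde f$. Condition on $X$, $Y$ and $\tilde f$. For fixed $t$, the error $f_t-f^*$ equals $\sqrt{\gamma_N}(\Psi-A_t\Psi_X)\Xi$ plus a fixed function. In singular coordinates,
$$\mathcal E(f_t)\ge\frac{\gamma_N}4\sum_{l\le\lceil N/2\rceil}(\Xi_l'-c_l)^2,$$
with independent standard normals $\Xi_l'$ and constants $c_l$. Since $\mathbf Ee^{-(\Xi_l'-c_l)^2}\le3^{-1/2}$, the conditional probability of $\mathcal E(f_t)\le N\gamma_N/32$ is at most $e^{N/8}3^{-N/4}\le e^{-N/8}$.

Take a union bound over a grid of mesh $1/n$ in $[0,\bar t]$. Between grid points, use $\|\dot f_t\|\le C|y_0|/\sqrt n=O_{\mathbf P}(1)$. Lemma B.3 gives $N\gamma_N\ge c\bar t^{-3/(k+1)}$, which proves the first inequality of the theorem.

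### E.2 Late times

The time interval is now unbounded, and we have no lower bound on the smallest eigenvalue of $H$. We replace $\varphi_t$ by a rational function of $t$. This reduces the whole interval to polynomially many times.

**Step 1: a rational filter.** Put $\tilde\varphi_t(x)=(1-(1+tx/n)^{-n})/x$. For $s\ge0$ and $n\ge2$,
$$1-(1+s/n)^{-n}\ge\frac s{1+s},\qquad0\le(1+s/n)^{-n}-e^{-s}\le\frac{s^2}{2n(1+s/2)^2}.$$
The second inequality uses $s-n\log(1+s/n)\le s^2/(2n)$. Hence, for $t\ge\bar t$,
$$\tilde\varphi_t(x)\ge\frac1{x+\lambda},\qquad1\le\frac{\varphi_t(x)}{\tilde\varphi_t(x)}\le1+\frac2n.$$
Define $\tilde A_t$ as in (1), using $\tilde\varphi_t$. Then $A_ty_0=\tilde A_t(y_0+y_t')$, where $\sup_t|y_t'|\le2|y_0|/n\le1$ with probability tending to one.

**Step 2: many directions carry noise.** Let $W=G_X^{1/2}(G_X+\lambda)^{-1}$. As in (19), $n\tilde A_t\tilde A_t^*\succeq SW^2S^*$ for $t\ge\bar t$. The last operator has the same nonzero eigenvalues as $WGW$. By (16),
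$$G\succeq\tfrac23G_X-\tfrac13\lambda,\qquad G_X\succeq\tfrac12(G-\lambda).$$
The first inequality shows that the quadratic form of $WGW$ is at least $1/12$ on unit vectors of the spectral subspace $\{G_X\ge\lambda\}$. The second shows that this subspace has dimension at least
$$N:=\#\{i:\lambda_i\ge3\lambda\}\ge c\,\bar t^{\,k/(k+1)}.$$
So there is an isometry $\Psi:\mathbb R^N\to L^2$, depending only on $X$, such that $B_t=\Psi^*\tilde A_t$ satisfies $B_tB_t^\top\succeq I/(12n)$ for all $t\ge\bar t$.

Define a rank-$N$ orthogonal projection and a vector in its range by
$$Q_t=B_t^\top(B_tB_t^\top)^{-1}B_t,\qquad v_t=B_t^\top(B_tB_t^\top)^{-1}\big(\Psi^*g-B_tg(X)\big).$$
Both depend only on $X$ and $f^{\rm GP}$. Since $\Psi^*(f_t-f^*)=B_t\big(Q_t(\epsilon+y_t')-v_t\big)$,
$$\|f_t-f^*\|\ge\frac{|Q_t\epsilon-v_t|-1}{\sqrt{12n}}\qquad(t\ge\bar t).\tag{20}$$

**Step 3: polynomially many times suffice.** Condition on $X$ and $f^{\rm GP}$. The entries of $B_t$ are rational in $t$, with common denominator $\det(I+tH/n)^n$ and numerators of degree at most $n^2+1$. By Cramer's rule, the entries of $Q_t$ and $v_t$ are rational of degree at most $Cn^3$. They have no poles on $[\bar t,\infty)$.

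Cut this half-line wherever a nonconstant entry takes a value in $n^{-3}\mathbb Z\cap[-2n,2n]$. There are $n^2+n$ entries, so this gives at most $Cn^9$ intervals. Suppose $|\epsilon|\le n$, which has probability tending to one. Each interval is of one of two types.

- Some coordinate of $v_t$ has modulus at least $2n$ throughout. Then $|Q_t\epsilon-v_t|\ge n$ on the interval.
- Every entry varies by at most $n^{-3}$. Then $|Q_t\epsilon-v_t|$ varies by at most $1$ on the interval.

It remains to control one time, chosen without reference to $\epsilon$, in each interval of the second type.

**Step 4: concentration.** Let $b=2\sigma_0\log n$ and $\epsilon_i'=\epsilon_i\mathbf 1_{|\epsilon_i|\le b}$. By Assumption 1, $\epsilon'=\epsilon$ with probability at least $1-2/n$, and each $\epsilon_i'$ has conditional variance at least $\sigma^2/2$ for large $n$.

For fixed $t$, the quantity $|Q_t\epsilon'-v_t|$ is a convex, $1$-Lipschitz function of $\epsilon'$. Its mean square is at least $\sigma^2N/2$. By Lemma G.5, its median is at least $\sigma\sqrt{N/2}-8b$, and for large $n$
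$$\mathbf P\big(|Q_t\epsilon'-v_t|\le\sigma\sqrt N/2\ \big|\ X,f^{\rm GP}\big)\le4e^{-c\sigma^2N/b^2}.$$
Since $N$ grows as a power of $n$, the union bound over the chosen times tends to zero. By (20), with probability tending to one,
$$\inf_{t\ge\bar t}\mathcal E(f_t)\ge\frac{(\sigma\sqrt N/2-2)^2}{12n}\ge c\,\sigma^2\tau^{k/(k+1)}r_n.$$
The last assertion of the theorem follows with $\tau=\sigma^{-2(k+1)/(k+3)}$. ∎

## F Proof of Theorem 4.5

Assumption 4 makes $(\mu,k)$ admissible. By Proposition 4.1, to prove (4) it suffices to study $\|\varphi_t(T)\zeta-e^{-tT}g\|^2$. Fix $\tau$ and let $t=\tau t_n$.

**Bias.** Dominated convergence in the eigenbasis gives $t^{3/(k+1)}\|e^{-tT}f^*\|^2\to0$. By Theorem 4.2,
$$r_n^{-1}\|e^{-tT}g\|^2\xrightarrow{\mathbf P}\mathsf B\tau^{-3/(k+1)}.$$

**Variance.** The function $\varphi_t(T)\zeta$ is the average of the independent centered vectors $\Xi_i=\epsilon_iS\varphi_t(G)K_{x_i}$. Their covariance is $V=\sigma^2(I-e^{-tT})^2$. By Theorem 4.2,
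$$r_n^{-1}\mathbf E\|\varphi_t(T)\zeta\|^2=\frac{\operatorname{tr}V}{nr_n}\to\sigma^2\mathsf V\tau^{k/(k+1)}.$$
Since $\|S\varphi_t(G)K_x\|^2\le Ct$, Assumption 1 gives $\mathbf E\|\Xi_1\|^4\le Ct\operatorname{tr}V$. Therefore
$$\operatorname{Var}\|\varphi_t(T)\zeta\|^2\le\frac{\mathbf E\|\Xi_1\|^4}{n^3}+\frac{2\operatorname{tr}(V^2)}{n^2}=O(r_n/n)=o(r_n^2).$$

**Cross term.** Given $f^{\rm GP}$, the inner product $\langle e^{-tT}g,\varphi_t(T)\zeta\rangle$ is centered, with variance at most $\sigma^2\|e^{-tT}g\|^2/n$. It is thus $O_{\mathbf P}(\sqrt{r_n/n})=o_{\mathbf P}(r_n)$. This proves (4) for each fixed $\tau$.

**Uniformity.** Spectral calculus gives
$$\|t\partial_te^{-tT}g\|\le\|e^{-tT/2}g\|,\qquad\|t\partial_t\varphi_t(T)\zeta\|\le\|\varphi_t(T)\zeta\|.$$
Both right sides are monotone in $t$. So on a compact interval of $\tau$, the function $r_n^{-1/2}\|\varphi_t(T)\zeta-e^{-tT}g\|$ has Lipschitz constant $O_{\mathbf P}(1)$. Convergence on finite grids then implies uniform convergence.

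**The infimum.** If $q=0$ almost everywhere, then $\mathsf B=\mathsf V=0$, and (5) follows from (4).

Otherwise $\mathsf B,\mathsf V>0$, and Assumption 3 holds with the measure corresponding to $\min(q,1)\,{\rm vol}$. The right side of (4) has the unique minimizer $\tau^*=(3\mathsf B/(k\sigma^2\mathsf V))^{(k+1)/(k+3)}$, and its minimum is the right side of (5). By Theorem 4.4, for each $M>1$, with probability tending to one,
$$r_n^{-1}\inf_{t\notin[t_n/M,\,Mt_n]}\mathcal E(f_t)\ge c\min\big(M^{\frac3{k+1}},\ \sigma^2M^{\frac k{k+1}}\big).$$
For large $M$, with probability arbitrarily close to one, this bound exceeds twice the limiting minimum and $\tau^*\in(1/M,M)$. Uniform convergence on $[1/M,M]$ now gives (5). Since the minimizer is unique, it also gives $\hat t/t_n\to\tau^*$ in probability. ∎

## G Technical Lemmas

**Lemma G.1** (Tauberian and monotone density theorems [19, XIII.5]). *Let $D>0$.*

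1. *If $c_J\ge0$ is monotone and $\sum_Jc_Ju^J\sim D(1-u)^{-1/2}$ as $u\uparrow1$, then $c_J\sim D(\pi J)^{-1/2}$.*
2. *If $\Theta\ge0$ is monotone and $\int_0^\infty e^{-\lambda s}\Theta(s)ds\sim D\lambda^{-1/2}$ as $\lambda\downarrow0$, then $\Theta(s)\sim D(\pi s)^{-1/2}$ as $s\to\infty$. If $\Theta$ has a monotone derivative, then also $-\Theta'(s)\sim\Theta(s)/(2s)$.*

**Lemma G.2** ([20, 21] for $L=1$; [22] for $L\ge2$). *Under the uniform measure on $\mathbb S^d$, the eigenvalues of $K_0^{\rm NT}$ and $K_0^{\rm RF}$ on harmonics of degree $l$ are $O((1+l)^{-(d+1)})$ and $O((1+l)^{-(d+3)})$, respectively. For even $l$ they are of exactly these orders.*

**Lemma G.3** (Šneĭberg [23]). *Let a linear operator be bounded from $\mathcal U_i$ to $\mathcal V_i$ for $i=0,1$, where $(\mathcal U_0,\mathcal U_1)$ and $(\mathcal V_0,\mathcal V_1)$ are Banach couples. The set of $\theta\in(0,1)$ for which it is an isomorphism $[\mathcal U_0,\mathcal U_1]_\theta\to[\mathcal V_0,\mathcal V_1]_\theta$ is open.*

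**Lemma G.4** (Operator Bernstein inequality; see [24, Appendix]). *Let $\Xi_1,\dots,\Xi_n$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|\Xi_1\|\le B$ and $\mathbf E\Xi_1^2\preceq V$, where $V$ is trace class. Put $\ell=\log(2e\operatorname{tr}V/\|V\|)$. For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$\Big\|\frac1n\sum_i\Xi_i-\mathbf E\Xi_1\Big\|\le\frac{4xB\ell}{3n}+\sqrt{\frac{2x\|V\|\ell}n}.$$

**Lemma G.5** (Talagrand's inequality [25, Corollary 4.10]). *Let $F$ be a convex, $1$-Lipschitz function of independent random variables with values in $[-b,b]$. For all $x>0$,*
$$\mathbf P(|F-\operatorname{med}F|\ge x)\le4e^{-x^2/(16b^2)}.$$
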